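# Solvability of relaxation methods for pessimistic bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benchouk, Jolaoso, Nachi and Zemkoho approximate a pessimistic bilevel program by relaxing the complementarity conditions of its convex lower level with one of five classical schemes. We ask for which lower-level constraints the relaxed problems are guaranteed to have optimal solutions, whatever the objectives of the two players. We answer this completely for a fixed smooth convex constraint system with a bounded feasible set and a Slater point. The Scholtes scheme has the guarantee if and only if there is no feasible segment along which every constraint function is nonincreasing. For the Kanzow–Schwartz scheme, "nonincreasing" must be replaced by "nonincreasing or affine". The Lin–Fukushima scheme has it if and only if all constraints are affine on the feasible set. The Kadrani–Dussault–Benchakroun and Steffensen–Ulbrich schemes never have it. With $m$ lower-level variables, adding $m+1$ redundant constraints always makes the Scholtes and Kanzow–Schwartz methods well defined and convergent. We also show that the Kadrani–Dussault–Benchakroun method can converge to the optimistic solution, and that the condition found for the Scholtes scheme rules this out.

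## 1 Introduction

This paper concerns the pessimistic bilevel program

$$\min_{x\in X}\ \max_{y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y(x)}f(x,y),\qquad Y(x):=\{y\in\mathbb R^m\mid g(x,y)\le 0\},\tag{P$_p$}$$

where $F,f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R^q$. The standing assumptions are as follows:

- $X$ is nonempty and compact, and $Y(x)$ is bounded for each $x\in X$;
- $f(x,\cdot)$ and $g_1(x,\cdot),\dots,g_q(x,\cdot)$ are convex for each $x\in X$;
- for each $x\in X$, some $y$ satisfies $g_i(x,y)<0$ for all $i$;
- $F$ is of class $C^2$, and $f$ and $g$ are of class $C^3$.

This is the setting of Benchouk, Jolaoso, Nachi and Zemkoho [3], with compactness added. Write $s_i:=-g_i$ for the slacks and $\mathcal L(x,y,u):=\nabla_yf(x,y)+\sum_iu_i\nabla_yg_i(x,y)$. Let $\mathcal C:=\{(u,s)\in\mathbb R^2_+\mid us=0\}$. The objective of (P$_p$) equals $\psi_p(x):=\max\{F(x,y)\mid (y,u)\in\mathcal D(x)\}$, where

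$$\mathcal D(x):=\{(y,u)\mid \mathcal L(x,y,u)=0,\ (u_i,s_i(x,y))\in\mathcal C\text{ for all }i\}$$

is the set of lower-level Karush–Kuhn–Tucker (KKT) points.

In [3], the set $\mathcal C$ is replaced by a set $\mathcal C^t_{\mathcal R}$ depending on a parameter $t>0$. The label $\mathcal R$ refers to the scheme of Scholtes (S) [13], Lin and Fukushima (LF) [8], Kadrani, Dussault and Benchakroun (KDB) [5], Steffensen and Ulbrich (SU) [14], or Kanzow and Schwartz (KS) [6]. If $\mathcal D^t_{\mathcal R}(x)$ denotes the resulting set of pairs $(y,u)$, the method consists of solving

$$\min_{x\in X}\ \psi^t_{\mathcal R}(x):=\sup_{(y,u)\in\mathcal D^t_{\mathcal R}(x)}F(x,y)\tag{KKT$^t_{\mathcal R}$}$$

along a sequence $t_k\downarrow0$.

The convergence theorems of [3] take such a sequence of solutions as given. However, $\psi_p$ is in general only upper semicontinuous, so (P$_p$) may have no solution, and the same could happen to its relaxations. We therefore ask: *for which constraints $g$ does each scheme produce solvable problems?*

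For the regularization that replaces $S(x)$ by the set of $\varepsilon$-optimal responses, our standing assumptions already suffice. This goes back to Loridan and Morgan [9], and Lignola and Morgan [7] develop a general theory of such regularizations. Parra and Salas [10] recently showed that existence can be lost if $Y$ is not lower semicontinuous, a situation that Slater's condition excludes. A current survey is in [15, Section 2].

For (KKT$^t_{\mathcal R}$), the closest work is [2]. It raises the existence issue for the Scholtes scheme and observes a regularizing effect in a one-dimensional example. Its general criterion assumes that $\mathcal D$ is lower semicontinuous, in which case (P$_p$) is solvable to begin with. We know of no earlier characterization for any of the five schemes.

Our main result gives one for each. If $g$ does not depend on $x$, then (KKT$^t_{\mathcal R}$) is solvable for all $(X,F,f)$ and all small $t$ exactly in the following cases.

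| Scheme | Necessary and sufficient condition on $g$ |
|---|---|
| S | There is no feasible segment along which every $g_i$ is nonincreasing. |
| KS | There is no feasible segment along which every $g_i$ is nonincreasing or affine. |
| LF | Every $g_i$ is affine on the feasible set. |
| KDB, SU | Never. |

The conditions remain sufficient when $g$ depends on $x$. When a condition fails, there is a single instance that is unsolvable for *all* small $t$, so no choice of $(t_k)$ helps.

Thus LF needs flat constraints, KS needs curved ones, and S works whenever either does. For programs with complementarity constraints, KDB and KS have the strongest stationarity guarantees [4]. The present ranking is different, and it favors the scheme that performed best in the experiments of [3].

Section 2 collects the tools. Section 3 describes the schemes and the three conditions. Section 4 states the classification and its consequences for convergence. The scheme-by-scheme proofs are in the appendices.

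## 2 Preliminaries

Throughout, $\nabla$ denotes differentiation in $y$. We write $\partial_e\phi:=e^\top\nabla\phi$, $\partial^2_e\phi:=e^\top\nabla^2\phi\,e$ and $r_+:=\max\{r,0\}$. The closed ball with center $\bar y$ and radius $\delta$ is $B(\bar y,\delta)$, and $\mathbf 1_I$ is the indicator vector of an index set $I$.

A mapping $P:X\rightrightarrows\mathbb R^m$ is *inner semicontinuous* if, whenever $\bar y\in P(\bar x)$ and $x^k\to\bar x$ in $X$, we have $d(\bar y,P(x^k))\to0$. If $P$ also has nonempty values and a compact graph, then $x\mapsto\max_{y\in P(x)}F(x,y)$ is continuous by Berge's maximum theorem.

We use two elementary facts about a convex $C^1$ function $\phi$ and a point $\bar y$.

- **(F1)** The linearization error $E_\phi(z):=\phi(z)-\phi(\bar y)-\nabla\phi(\bar y)^\top(z-\bar y)$ is convex and nonnegative. It vanishes at $z$ if and only if $\phi$ is affine on $[\bar y,z]$.
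- **(F2)** If $\phi(z)\le\phi(\bar y)$, then $\phi$ is nonincreasing along an initial piece of the segment from $\bar y$ to $z$. Indeed, either its initial slope is negative or it is constant on the segment.

**Lemma 2.1.** *There is $\sigma>0$ such that each $x\in X$ admits a point $\hat y(x)$ with $g_i(x,\hat y(x))\le-\sigma$ for all $i$. Moreover, the set $Z:=\{(x,y)\mid x\in X,\ \max_ig_i(x,y)\le1\}$ is compact.*

*Proof.* The first claim follows from continuity and a finite covering of $X$. If the closed set $Z$ were unbounded, there would be $(x^k,y^k)\in Z$ with $x^k\to\bar x$, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e$. Convexity on the segments $[\hat y(\bar x),y^k]$ would give $g(\bar x,\hat y(\bar x)+\lambda e)\le g(\bar x,\hat y(\bar x))$ for all $\lambda\ge0$. This contradicts the boundedness of $Y(\bar x)$. ∎

The next lemma is Fermat's rule combined with the chain rule [12, Theorems 10.1 and 10.6]. Slater's condition supplies the required constraint qualification.

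**Lemma 2.2.** *Let $h_1,\dots,h_q:\mathbb R\to\mathbb R$ be convex and let $x\in X$. If $y$ minimizes $f(x,\cdot)+\sum_ih_i(g_i(x,\cdot))$ over $Y(x)$, then $\mathcal L(x,y,\xi+\nu)=0$ for some $\xi_i\in\partial h_i(g_i(x,y))$ and $\nu_i\ge0$ with $\nu_is_i(x,y)=0$.*

**Lemma 2.3.** *If $\phi_0$ is $C^3$ near $\bar y$ and $\nabla^2\phi_0(\bar y)$ is positive definite, then some convex $C^3$ function on $\mathbb R^m$ agrees with $\phi_0$ near $\bar y$.*

*Proof.* Let $Q$ be the second-order Taylor polynomial of $\phi_0$ at $\bar y$, and let $\beta$ be a smooth compactly supported function equal to $1$ near $0$. The Hessian of $Q+\beta((\cdot-\bar y)/\delta)(\phi_0-Q)$ differs from that of $Q$ by $O(\delta)$, uniformly on $\mathbb R^m$. Take $\delta$ small. ∎

## 3 Relaxation schemes and conditions on the constraints

In the multiplier–slack plane, the schemes used in [3] read

$$\begin{aligned}
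\mathcal C^t_{\rm S}&=\{(u,s)\mid u,s\ge0,\ us\le t\},\\
\mathcal C^t_{\rm LF}&=\{(u,s)\mid us\le t^2,\ (u+t)(s+t)\ge t^2\},\\
\mathcal C^t_{\rm KDB}&=\{(u,s)\mid u,s\ge-t,\ (u-t)(s-t)\le0\},\\
\mathcal C^t_{\rm SU}&=\{(u,s)\mid u,s\ge0,\ u+s\le t\,\theta((u-s)/t)\},\\
\mathcal C^t_{\rm KS}&=\{(u,s)\mid u,s\ge0,\ \min\{u,s\}\le t\}.
\end{aligned}$$

Here $\theta$ is the smoothing of the absolute value from [14]. It satisfies $\theta(z)=|z|$ for $|z|\ge1$ and $|z|\le\theta(z)\le1$ otherwise. Hence $\mathcal C\subset\mathcal C^t_{\rm SU}\subset\mathcal C\cup[0,t]^2$.

For LF, the branch $u,s<-t$ violates $us\le t^2$. Therefore

$$\mathcal C^t_{\rm LF}=\{(u,s)\mid s>-t,\ u\ge\ell_t(s),\ us\le t^2\},\qquad \ell_t(s):=-\frac{ts}{s+t}>-t.\tag{3.1}$$

All five sets are closed, and all except $\mathcal C^t_{\rm KDB}$ contain $\mathcal C$. For $t\le1$, their points satisfy

$$u\ge-t,\qquad s\ge-t,\qquad\min\{u,s\}\le\sqrt t.\tag{3.2}$$

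Since $F$ does not involve $u$, we work with the projection

$$P^t_{\mathcal R}(x):=\{y\mid(y,u)\in\mathcal D^t_{\mathcal R}(x)\text{ for some }u\}.$$

Its basic properties are proved in Appendix A.

**Proposition 3.1.** *There are $\bar t\in(0,1)$ and $M>0$, depending only on $X$ and $g$, such that the following hold for every scheme $\mathcal R$.*

*(a) If $t\le\bar t$, $x\in X$ and $(y,u)\in\mathcal D^t_{\mathcal R}(x)$, then $\|u\|_1\le M(1+\|\nabla f(x,y)\|)$. For such $t$, the graph of $P^t_{\mathcal R}$ over $X$ is compact.*

*(b) If $t_k\downarrow0$, $x^k\to\bar x$ in $X$ and $y^k\in P^{t_k}_{\mathcal R}(x^k)$, then $(y^k)$ is bounded and its cluster points lie in $S(\bar x)$.*

*(c) Let $t>0$, $x\in X$ and $z\in S(x)$. If $\mathcal R\ne{\rm KDB}$, then $z\in P^t_{\mathcal R}(x)$. If $\mathcal R={\rm KDB}$, some $y\in P^t_{\mathcal R}(x)$ satisfies $\|g(x,y)-g(x,z)\|_1\le2qt$. In particular, $P^t_{\mathcal R}(x)\ne\emptyset$.*

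None of the schemes relaxes the equation $\mathcal L=0$. They can therefore perturb the follower's objective only along constraint gradients, which may not be enough.

**Example 3.1.** Take $X=[0,1]$, $F=x+y_1$, $f=xy_2$ and $g=y_1^2+y_2^2-1$. The equation $\mathcal L=0$ reads $uy_1=0$ and $x+2uy_2=0$. For $x>0$ it forces $y_1=0$, so $\psi^t_{\mathcal R}(x)=x$. At $x=0$, the choice $u=0$, $y=(\sqrt{1-t},0)$ gives $\psi^t_{\mathcal R}(0)\ge\sqrt{1-t}$. Hence, for every $t\in(0,1)$, none of the five relaxed problems has even a local solution. ∎

A relaxation can also destroy the solvability of a well-behaved problem.

**Example 3.2.** Take $X=[0,\frac12]$, describe $Y=[0,1]^2$ by its four bound constraints, and let

$$f=xy_1+y_2,\qquad F=x^2+xy_1+(2-3x)y_2.$$

Then $\psi_p(x)=x^2$. For $t<\frac13$, the set $P^t_{\rm KS}(x)$ is $[0,1]\times[0,t]$ if $x\le t$ and $[0,t]^2$ if $x>t$. Thus

$$\psi^t_{\rm KS}(x)=\begin{cases}x^2+(1-3t)x+2t&\text{if }x\le t,\\ (x-t)^2+2t-t^2&\text{if }x>t.\end{cases}$$

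The infimum $2t-t^2$ is not attained. ∎

We now introduce the conditions that govern solvability. A *feasible segment* is an oriented segment of positive length contained in $Y(x)$.

**Definition 3.1.** At a point $x\in X$, we consider the following conditions.

- **(A$_{\rm S}$)** There is no feasible segment along which every $g_i(x,\cdot)$ is nonincreasing.
- **(A$_{\rm KS}$)** There is no feasible segment along which every $g_i(x,\cdot)$ is nonincreasing or affine, where the alternative may depend on $i$.
- **(A$_{\rm LF}$)** Every $g_i(x,\cdot)$ is affine on $Y(x)$.

By (F2), condition (A$_{\rm S}$) is equivalent to

$$y\in Y(x),\quad g(x,z)\le g(x,y)\quad\Longrightarrow\quad z=y.\tag{3.3}$$

In words, no feasible point is matched or beaten in all slacks by another point. A related phenomenon is known from interior-point theory. Every interior point of a polytope is a weighted analytic center [1], but this can fail for nonlinear constraints [11].

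**Proposition 3.2.** *Fix $x\in X$.*

*(a) Each of (A$_{\rm LF}$) and (A$_{\rm KS}$) implies (A$_{\rm S}$), and the two never hold together.*

*(b) Condition (A$_{\rm S}$) requires $q\ge m+1$.*

*(c) If $g_i(x,y)=\|y-c_i\|^2-R_i^2$ for all $i$, then both (A$_{\rm S}$) and (A$_{\rm KS}$) are equivalent to $Y(x)\subset\operatorname{conv}\{c_1,\dots,c_q\}$.*

*Proof.* (a) Suppose that all $g_i$ are affine on $Y(x)$ and nonincreasing in a direction $e\neq0$. The ray from $\hat y(x)$ in direction $e$ would then leave $Y(x)$ at a strictly feasible point, which is impossible. The other claims are immediate.

(b) Choose a strictly feasible point at which the rank of $\nabla g(x,\cdot)$ is largest. If this rank is less than $m$, the constant rank theorem gives two feasible points with the same value of $g$. If it equals $m$ and $q=m$, some direction decreases all the $g_i$. Both cases contradict (3.3).

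(c) The two conditions coincide because no $g_i$ is affine on a segment. The rest is a classical fact of location theory. If $y=\sum_i\lambda_ic_i$ is a convex combination, then

$$\sum_i\lambda_i\|z-c_i\|^2=\sum_i\lambda_i\|y-c_i\|^2+\|z-y\|^2,\tag{3.4}$$

which gives (3.3). If a feasible $y$ lies outside the convex hull, its projection onto the hull is closer to every $c_i$, and (3.3) fails. ∎

## 4 Solvability and convergence analysis

We begin with the sufficiency of the three conditions. The proof is in Appendix B.

**Theorem 4.1.** *Let $\mathcal R\in\{{\rm S},{\rm LF},{\rm KS}\}$, and let (A$_{\mathcal R}$) hold at every $x\in X$. There is $t_0>0$, depending only on $X$ and $g$, such that for all $F$ and $f$ satisfying the standing assumptions and all $t\in(0,t_0]$, the mapping $P^t_{\mathcal R}$ is inner semicontinuous. Consequently, $\psi^t_{\mathcal R}$ is continuous on $X$ and (KKT$^t_{\mathcal R}$) has a global optimal solution.*

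The idea is to represent a given point of $P^t_{\mathcal R}(\bar x)$ as the *unique* minimizer of a penalized lower-level problem. The penalty is chosen so that its minimizers belong to $P^t_{\mathcal R}(x)$ for every $x$. Unique minimizers are stable under perturbation of $x$.

The converse is proved in Appendix C.

**Theorem 4.2.** *Let $g$ be independent of $x$. Suppose that $\mathcal R\in\{{\rm KDB},{\rm SU}\}$, or that $\mathcal R\in\{{\rm S},{\rm LF},{\rm KS}\}$ and (A$_{\mathcal R}$) fails. Then, with $X=[0,1]$, there are $F$ and $f$ satisfying the standing assumptions, and a number $t_1>0$, such that (KKT$^t_{\mathcal R}$) has no global optimal solution for any $t\in(0,t_1]$.*

Together, the two theorems give the table in Section 1. By Proposition 3.2, the Scholtes scheme has the solvability guarantee whenever any of the five has it, and none has it when $q\le m$.

**Remark 4.1.** For $\mathcal R={\rm S}$, the proof of Theorem 4.2 uses only that the relaxed set contains $\mathcal C$, satisfies (3.2), and keeps $u\ge0$. Hence (A$_{\rm S}$) is necessary for every scheme with these three properties, and the Scholtes scheme is best possible among them.

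The conditions depend on the functions $g_i$ and not only on the set $Y(x)$. This yields a repair that works for every instance.

**Corollary 4.1.** *Let $c_0,\dots,c_m$ be the vertices of a simplex containing $\bigcup_{x\in X}Y(x)$, and let $R$ exceed its diameter. Append to $g$ the constraints*

$$\|y-c_j\|^2-R^2\le0,\qquad j=0,\dots,m.$$

*Then (P$_p$) is unchanged, and (A$_{\rm S}$) and (A$_{\rm KS}$) hold at every $x\in X$. Hence the S and KS relaxations are solvable for all small $t$.*

*Proof.* Such a simplex exists by Lemma 2.1. The new constraints hold strictly on $Y(x)$, so the problem and Slater's condition are preserved. None of them is affine on a segment. By (3.4), they cannot all be nonincreasing along a feasible segment. ∎

We turn to convergence. Put $v:=\inf_X\psi_p$ and $v^t_{\mathcal R}:=\inf_X\psi^t_{\mathcal R}$. In view of Theorem 4.2, we allow approximate solutions.

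For $\mathcal R\neq{\rm KDB}$, the next result is the usual argument for outer approximations; compare [3, 7, 9]. Its new content is the KDB case. There, [3, Theorem 4.1(b)] assumes joint lower semicontinuity of $(t,x)\mapsto\psi^t_{\rm KDB}(x)$ at $t=0$, whereas we need only a condition on the data.

**Theorem 4.3.** *Let $t_k\downarrow0$ and let $x^k\in X$ satisfy $\psi^{t_k}_{\mathcal R}(x^k)-v^{t_k}_{\mathcal R}\to0$. If $\mathcal R={\rm KDB}$, assume that $g(x,\cdot)$ is injective on $S(x)$ for every $x\in X$. This holds under (A$_{\rm S}$), and in particular for constraints that are affine in $y$. Then*

$$v^{t_k}_{\mathcal R}\to v\qquad\text{and}\qquad\psi_p(x^k)\to v.$$

*Hence every cluster point of $(x^k)$ minimizes the lower semicontinuous hull of $\psi_p$ on $X$. It solves (P$_p$) if $\psi_p$ is lower semicontinuous there.*

*Proof.* Proposition 3.1(b) gives $\limsup_k\psi^{t_k}_{\mathcal R}(x)\le\psi_p(x)$ for each $x\in X$. Thus $\limsup_kv^{t_k}_{\mathcal R}\le v$. It remains to prove

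$$\psi_p(x^k)\le\psi^{t_k}_{\mathcal R}(x^k)+o(1),\tag{4.1}$$

since then $v\le\psi_p(x^k)\le v^{t_k}_{\mathcal R}+o(1)\le v+o(1)$.

For $\mathcal R\ne{\rm KDB}$, (4.1) follows from Proposition 3.1(c). For KDB, choose $z^k\in S(x^k)$ with $F(x^k,z^k)=\psi_p(x^k)$. Let $y^k\in P^{t_k}_{\rm KDB}(x^k)$ be the point associated with $z^k$ by Proposition 3.1(c).

The sequence $(x^k,y^k,z^k)$ is bounded. Let $(\bar x,\bar y,\bar z)$ be a cluster point. Proposition 3.1(b), applied with KDB to $y^k$ and with S to $z^k$, gives $\bar y,\bar z\in S(\bar x)$. Also $g(\bar x,\bar y)=g(\bar x,\bar z)$, so $\bar y=\bar z$. Therefore $y^k-z^k\to0$, and (4.1) follows. ∎

Without injectivity, the KDB method can fail even when $\psi_p$ is affine and every relaxed problem is solved exactly.

**Example 4.1.** Take $X=[0,1]$, $y\in\mathbb R^3$ and

$$F=\Big(1-\frac x2\Big)(2y_1-1)_+^3,\qquad f=\tfrac12(y_3-xy_2)^2-x^2y_1,\qquad g=\big(-y_3,\ \|y\|^2-1\big).$$

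For $x>0$ we have $S(x)=\{(1,0,0)\}$, while $S(0)$ is the unit disc in the plane $y_3=0$. Thus $\psi_p(x)=1-x/2$, and the pessimistic solution is $x=1$, with value $\frac12$. The optimistic solution is $x=0$, with value $0$.

Let $t\le\frac14$, $0<x\le t/16$ and $(y,u)\in\mathcal D^t_{\rm KDB}(x)$. Then $\|y\|\le2$. With $r:=y_3-xy_2$, the equation $\mathcal L=0$ reads

$$2u_2y_1=x^2,\qquad 2u_2y_2=xr,\qquad u_1=r+2u_2y_3.\tag{4.2}$$

Suppose that $|r|<t/4$. Then $|y_3|<t/2$, which forces $u_1\ge t$. The third equation gives $|u_2|>\frac34$. Since $u_2\ge-t$, this means $u_2>\frac34>t$, which forces $\|y\|^2\ge1-t$. But the first two equations and $|y_3|<t/2$ show that all coordinates of $y$ have modulus at most $\frac18$, a contradiction.

So $|r|\ge t/4$. The first two equations in (4.2) give $y_1r=xy_2$, and hence $|y_1|\le8x/t\le\frac12$. Therefore $\psi^t_{\rm KDB}=0$ on $(0,t/16]$. As $F\ge0$, the relaxed problem is solvable and has value $0$.

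By Proposition 3.1(b), $\psi^t_{\rm KDB}$ converges to $\psi_p\ge\frac12$ uniformly on $[\eta,1]$ for each $\eta>0$. Hence *every* sequence of global solutions of the relaxed problems converges to $0$ as $t\downarrow0$. This point is the optimistic solution, and it is the global maximizer of $\psi_p$. ∎

By Theorem 4.3, the redundant constraints of Corollary 4.1 remove this failure as well.

## Appendix A. Proof of Proposition 3.1

(a) Put $\bar t:=\min\{\frac12,\sigma^2/4\}$. Let $t\le\bar t$ and $(y,u)\in\mathcal D^t_{\mathcal R}(x)$. Then $(x,y)\in Z$ by (3.2). Let $J:=\{i\mid u_i>1\}$. For $i\notin J$ we have $|u_i|\le1$. For $i\in J$, (3.2) gives $s_i\le\sigma/2$, so convexity yields

$$\nabla g_i(x,y)^\top(y-\hat y(x))\ge g_i(x,y)-g_i(x,\hat y(x))\ge\sigma/2.$$

Multiplying $\mathcal L=0$ by $y-\hat y(x)$, we obtain

$$\frac\sigma2\sum_{i\in J}u_i\le\|y-\hat y(x)\|\Big(\|\nabla f(x,y)\|+\sum_{i=1}^q\|\nabla g_i(x,y)\|\Big).$$

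The bound on $u$ follows because $Z$ is compact. The graph of $\mathcal D^t_{\mathcal R}$ is therefore closed and bounded, and its projection is compact.

(b) By (a), the points $y^k$ and their multipliers are bounded. By (3.2), their cluster points lie in $\mathcal D(\bar x)$.

(c) Only KDB needs proof. Put $\mu_i:=\max\{s_i(x,z),t\}$, and let $y$ minimize

$$f(x,\cdot)+t\sum_i|g_i(x,\cdot)+\mu_i|$$

over the compact set $Y(x)$. Take $u=\xi+\nu$ from Lemma 2.2. If $s_i(x,y)<t$, then $g_i(x,y)+\mu_i>0$, so $\xi_i=t$ and $u_i\ge t$. If $s_i(x,y)\ge t$, then $\nu_i=0$ and $|u_i|\le t$. Hence $y\in P^t_{\rm KDB}(x)$.

Comparing $y$ with $z$ and using $f(x,y)\ge f(x,z)$, we get

$$\|\mu-s(x,y)\|_1\le\|\mu-s(x,z)\|_1\le qt.$$

The triangle inequality completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

By Proposition 3.1 and Berge's theorem, it suffices to prove inner semicontinuity for all $t\le t_0$, for some $t_0\le\bar t$. For a given $\bar x\in X$ and $(\bar y,\bar u)\in\mathcal D^t_{\mathcal R}(\bar x)$, write

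$$\bar s_i:=s_i(\bar x,\bar y),\qquad r_i(x,y):=g_i(x,y)+\bar s_i=\bar s_i-s_i(x,y).$$

### Cases $\mathcal R={\rm S}$ and $\mathcal R={\rm KS}$

Take $t_0=\bar t$. Define

$$\Phi(x,y):=f(x,y)+\sum_ih_i(r_i(x,y)),\qquad h_i(r):=a_ir_++\tfrac12b_ir_+^2,$$

with the following coefficients.

- For S, let $a_i=\bar u_i$. Let $b_i=t/\bar s_i^2$ if $\bar s_i>0$, and $b_i=1$ otherwise.
- For KS, let $b_i=0$. Let $a_i=t$ if $\bar s_i>t$, and $a_i=\bar u_i+1$ otherwise.

In both cases $0\le\bar u_i\le a_i$.

*Step 1: every minimizer $y$ of $\Phi(x,\cdot)$ over $Y(x)$ lies in $P^t_{\mathcal R}(x)$.* Take $u=\xi+\nu\ge0$ from Lemma 2.2. If $s_i=0$, then $(u_i,s_i)\in\mathcal C$. The same holds if $s_i>\bar s_i$, because then $u_i=0$.

If $0<s_i\le\bar s_i$, then $u_i\le a_i+b_i(\bar s_i-s_i)$. For S, putting $\lambda:=s_i/\bar s_i$ and using $\bar u_i\le t/\bar s_i$, we get $u_is_i\le t\lambda(2-\lambda)\le t$. For KS, either $s_i\le\bar s_i\le t$ or $u_i\le a_i=t$.

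*Step 2: $\bar y$ is the only minimizer of $\Phi(\bar x,\cdot)$ over $Y(\bar x)$.* Let $z\in Y(\bar x)$ and abbreviate $r_i=r_i(\bar x,z)$. Since $\mathcal L(\bar x,\bar y,\bar u)=0$,

$$\Phi(\bar x,z)-\Phi(\bar x,\bar y)=E_{f(\bar x,\cdot)}(z)+\sum_i\bar u_iE_{g_i(\bar x,\cdot)}(z)+\sum_i\big(h_i(r_i)-\bar u_ir_i\big).$$

Every term on the right is nonnegative. So $\bar y$ is a minimizer, and all terms vanish at any minimizer $z$.

For S, $b_i>0$ then gives $r_i\le0$ for all $i$, and (3.3) yields $z=\bar y$.

For KS, if $\bar u_i>0$, then $g_i(\bar x,\cdot)$ is affine on $[\bar y,z]$ by (F1). If $\bar u_i=0$, then $a_i>0$ gives $r_i\le0$, and (F2) applies. If $z\ne\bar y$, an initial piece of $[\bar y,z]$ would therefore violate (A$_{\rm KS}$).

*Step 3: stability.* Let $x^k\to\bar x$ in $X$, and let $y^k$ minimize $\Phi(x^k,\cdot)$ over $Y(x^k)$. The sequence is bounded. Let $z\in Y(\bar x)$ be a cluster point.

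For $\lambda\in(0,1)$, the point $y_\lambda:=(1-\lambda)\bar y+\lambda\hat y(\bar x)$ lies in $Y(x^k)$ for large $k$. Hence $\Phi(\bar x,z)\le\Phi(\bar x,y_\lambda)$. Letting $\lambda\downarrow0$ and using Step 2, we obtain $z=\bar y$. Thus $y^k\to\bar y$, and $y^k\in P^t_{\mathcal R}(x^k)$ by Step 1.

### Case $\mathcal R={\rm LF}$

Here multipliers and slacks may be negative. On the open convex set $\Omega_t(x):=\{y\mid\max_ig_i(x,y)<t\}$, consider the barrier

$$W_t(x,y):=-\sum_i\big(t\,g_i(x,y)+t^2\log(t-g_i(x,y))\big).$$

Its derivatives are

$$\nabla W_t=\sum_i\ell_t(s_i)\nabla g_i,\qquad \nabla^2W_t=\sum_i\frac{t^2}{(s_i+t)^2}\nabla g_i\nabla g_i^\top+\sum_i\ell_t(s_i)\nabla^2g_i.\tag{B.1}$$

*Step 1: for small $t$, $W_t(x,\cdot)$ is strictly convex for every $x\in X$.* The set $Y(x)$ is the closure of its interior. By (A$_{\rm LF}$), the gradients $\nabla g_i(x,\cdot)$ are constant on $Y(x)$, and the second and third derivatives in $y$ vanish there.

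These gradients span $\mathbb R^m$. Otherwise $g(x,\cdot)$ would be constant along a feasible segment, contrary to Proposition 3.2(a). Thus $\sum_i\nabla g_i\nabla g_i^\top$ is positive definite on the compact graph of $Y$, and uniformly so on a neighborhood of it.

Let $y\in\Omega_t(x)$. By convexity,

$$y':=y+\frac t{t+\sigma}\big(\hat y(x)-y\big)\in Y(x),$$

and $\|y-y'\|=O(t)$ uniformly. The slacks are bounded on $Z$. So for small $t$, the first sum in the Hessian in (B.1) is $\succeq ct^2I$, where $c>0$ depends only on $X$ and $g$.

The third derivatives of $g_i$ are uniformly continuous on $Z$. Taylor expansion of $\nabla^2g_i(x,\cdot)$ at $y'$ therefore gives $\|\nabla^2g_i(x,y)\|=o(t)$, again uniformly. Since $\nabla^2g_i\succeq0$ and $\ell_t>-t$, the second sum is $\succeq-o(t^2)I$. This proves the claim and fixes $t_0\le\bar t$.

*Step 2: a penalized problem.* Put $a_i:=\bar u_i-\ell_t(\bar s_i)\ge0$ and

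$$\Phi:=f+W_t+\sum_ia_i(r_i)_+.$$

The function $\Phi(x,\cdot)$ is strictly convex on $\Omega_t(x)$. Its subgradients at $y$ are the vectors $\mathcal L(x,y,u)$ with $u_i=\ell_t(s_i)+\xi_i$, where $\xi_i$ is a subgradient of $r\mapsto a_ir_+$ at $r_i(x,y)$. Taking $\xi_i=a_i$ shows that $\bar y$ is the unique minimizer of $\Phi(\bar x,\cdot)$.

Let $\delta>0$ be so small that $B(\bar y,\delta)\subset\Omega_t(\bar x)$. For $x\in X$ near $\bar x$, this ball lies in $\Omega_t(x)$, and $\Phi(x,\cdot)$ exceeds $\Phi(x,\bar y)$ on its boundary. So $\Phi(x,\cdot)$ has a minimizer $y$ in the interior of the ball. There $\mathcal L(x,y,u)=0$, where $u_i=\ell_t(s_i)+\xi_i$, $0\le\xi_i\le a_i$, and $\xi_i=0$ if $s_i>\bar s_i$.

*Step 3: $y\in P^t_{\rm LF}(x)$.* By (3.1), we need only check $u_is_i\le t^2$. If $s_i\le0$, then $u_i\ge\ell_t(s_i)\ge0$, so $u_is_i\le0$. If $s_i>\bar s_i$, then $u_is_i=\ell_t(s_i)s_i\le0$.

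Finally, let $0<s_i\le\bar s_i$. The function

$$s\mapsto\frac{t^2}s-\ell_t(s)=t+\frac{t^3}{s(s+t)}$$

is decreasing on $(0,\infty)$. Hence $\xi_i\le a_i\le t^2/\bar s_i-\ell_t(\bar s_i)\le t^2/s_i-\ell_t(s_i)$, as required. Since $\delta$ was arbitrarily small, the proof is complete. ∎

## Appendix C. Proof of Theorem 4.2

In each case we construct $f$, a point $\bar y$ and a radius $\delta>0$, all independent of $t$, with the following property. For every sufficiently small $t$, there is $\tau\in[0,1)$ such that

$$P^t_{\mathcal R}(x)\cap B(\bar y,\delta/2)\ne\emptyset\ \text{ for }x\in[0,\tau],\qquad P^t_{\mathcal R}(x)\cap B(\bar y,\delta)=\emptyset\ \text{ for }x\in(\tau,1].\tag{C.1}$$

This suffices. Let $\beta:\mathbb R^m\to[0,1]$ be smooth, equal to $1$ on $B(\bar y,\delta/2)$ and equal to $0$ outside $B(\bar y,\delta)$. Put $F(x,y):=x+\beta(y)$. Since $P^t_{\mathcal R}(x)\ne\emptyset$, we have $\psi^t_{\mathcal R}(x)=x+1$ on $[0,\tau]$ and $\psi^t_{\mathcal R}(x)=x$ on $(\tau,1]$. The infimum $\tau$ is not attained.

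Below, $t\le\bar t$, and $\hat y$ satisfies $g_i(\hat y)\le-\sigma$ for all $i$. Once $\bar y$ and a unit vector $e$ have been chosen, we write $y=\bar y+\alpha e+w$ with $w\perp e$.

### Case $\mathcal R={\rm SU}$

Take $\bar y:=\hat y$ and $f(x,y):=xy_1$. Choose $\delta$ so that all slacks are at least $\sigma/2$ on $B(\bar y,\delta)$. For $t<\sigma/2$, the only admissible multiplier on this ball is $u=0$. Hence (C.1) holds with $\tau=0$.

### Cases $\mathcal R={\rm S}$ and $\mathcal R={\rm KS}$

Take a segment violating (A$_{\mathcal R}$), with unit direction $e$. Split the indices into $I_-$, $I_0$ and $I_+$ according to the sign of $\partial_eg_i$ at its starting point. On the segment, $g_i$ is constant for $i\in I_0$, and affine and strictly increasing for $i\in I_+$. For S, the set $I_+$ is empty.

Choose $\bar y$ in the relative interior of the segment, so close to the starting point that $\partial_eg_i(\bar y)<0$ for $i\in I_-$. Choose $\varepsilon>0$ such that $\bar y+[-\varepsilon,\varepsilon]e$ lies in the segment. Note that $s_i(\bar y)>0$ for $i\in I_+$.

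For $i\in I_0\cup I_+$, the nonnegative function $E_{g_i}$ vanishes on the segment, and so does its gradient. Hence $E_{g_i}(y)=O(\|w\|^2)$ for $|\alpha|\le\varepsilon$ and $\|w\|\le1$. Convexity gives $\frac\varepsilon2\partial_eE_{g_i}(y)\le E_{g_i}(y+\frac\varepsilon2e)$. Thus, for some $\Lambda>0$ and all $y$ near $\bar y$,

$$\partial_eg_i(y)\le\partial_eg_i(\bar y)+\Lambda\|w\|^2\qquad(i\in I_0\cup I_+).\tag{C.2}$$

We next construct a convex function that absorbs this quadratic error. Let $\chi$ be smooth, convex and nondecreasing on $[0,\infty)$, constant near $0$, and equal to the identity on $[\frac12,\infty)$. Put

$$N:=\|y-\bar y+e\|,\qquad\rho(y):=\chi(N)-\alpha.$$

Then $\rho$ is smooth and convex on $\mathbb R^m$, and $\nabla\rho(\bar y)=0$. Near $\bar y$,

$$\partial_e\rho(y)=\frac{1+\alpha}N-1=-\frac{\|w\|^2}{N(N+1+\alpha)}\le-\frac{\|w\|^2}3.\tag{C.3}$$

If $I_+\ne\emptyset$, let $d:=\sum_{i\in I_+}\nabla g_i(\bar y)$ and $\tau:=t$. Otherwise let $d:=e$ and $\tau:=0$. In both cases $e^\top d>0$. Define

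$$f(x,y):=K\rho(y)-x\,d^\top y,\qquad K:=3\Lambda M(2+\|d\|).$$

This is not circular, because $M$ does not depend on $f$.

Choose $\delta$ so that, on $B(\bar y,\delta)$, (C.2) and (C.3) hold, $K\|\nabla\rho\|\le1$, $\partial_eg_i<0$ for $i\in I_-$, and $s_i>0$ for $i\in I_+$. Let $t$ be smaller than the minimum of these last slacks on the ball.

Suppose that $(y,u)\in\mathcal D^t_{\mathcal R}(x)$ with $y\in B(\bar y,\delta)$. Then $u\ge0$, and $u_i\le t$ for $i\in I_+$. Proposition 3.1(a) gives $\|u\|_1\le M(2+\|d\|)$. Therefore

$$0=e^\top\mathcal L(x,y,u)\le-\frac K3\|w\|^2-x\,e^\top d+\tau\,e^\top d+\Lambda\|u\|_1\|w\|^2\le(\tau-x)\,e^\top d,$$

so $x\le\tau$. Conversely, $(\bar y,x\mathbf 1_{I_+})\in\mathcal D^t_{\mathcal R}(x)$ for $x\in[0,\tau]$. This proves (C.1).

### Case $\mathcal R={\rm KDB}$

The open convex set $U:=\{y\mid\max_ig_i(y)<-\sigma/2\}$ is bounded and contains $\hat y$. Hence $g$ is not constant on $U$. Choose $\bar y\in U$ with the largest possible number of nonzero gradients $\nabla g_i(\bar y)$, and let $I\ne\emptyset$ be their index set. By maximality, the other gradients vanish identically near $\bar y$.

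Choose $e$ with $\partial_eg_i(\bar y)\ne0$ for all $i\in I$. Let $\kappa_i\in\{-1,0,1\}$ be the sign of $\partial_eg_i(\bar y)$, and put $H:=\sum_i\kappa_ig_i$. The relation

$$\partial_eH(y)=\sum_i|\partial_eg_i(y)|>0\tag{C.4}$$

holds for $y$ near $\bar y$, and it persists under small changes of $e$.

We claim that, after adjusting $\bar y$ and $e$ if necessary, there is a convex $C^3$ function $\phi$ on $\mathbb R^m$ with

$$\nabla\phi(\bar y)=\nabla H(\bar y)\qquad\text{and}\qquad\partial_e\phi=\partial_eH\ \text{ near }\bar y.\tag{C.5}$$

If $H$ is affine near $\bar y$, take that affine function. Otherwise $\nabla^2H\ne0$ at points arbitrarily close to $\bar y$. A nonzero quadratic form does not vanish on an open set, so small changes of $\bar y$ and $e$ give $\partial_e^2H(\bar y)\ne0$.

Replacing $(e,\kappa,H)$ by $(-e,-\kappa,-H)$ preserves (C.4). We may therefore assume $\partial_e^2H(\bar y)>0$. For large $K$, the Hessian of $H+K\|w\|^2$ at $\bar y$ is then positive definite, and Lemma 2.3 provides $\phi$.

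Put $f(x,y):=x\phi(y)$. Choose $\delta$ so that $B(\bar y,\delta)\subset U$ and (C.4) and (C.5) hold on this ball. For $t<\sigma/2$, the admissible multipliers there are exactly those with $|u_i|\le t$ for all $i$. If $(y,u)\in\mathcal D^t_{\rm KDB}(x)$ and $y$ lies in the ball, then

$$x\,\partial_eH(y)=-\sum_iu_i\partial_eg_i(y)\le t\,\partial_eH(y),$$

so $x\le t$. Conversely, $(\bar y,-x\kappa)\in\mathcal D^t_{\rm KDB}(x)$ for $x\in[0,t]$. Thus (C.1) holds with $\tau=t$.

### Case $\mathcal R={\rm LF}$

Some $g_j$ is not affine on $Y$. The strictly feasible points form an open convex set that is dense in $Y$. Hence $\partial_e^2g_j>0$ at some strictly feasible point, for some unit vector $e$. After moving this point slightly along $e$, and reversing $e$ if needed, we also have $\partial_eg_j>0$.

In the open set of strictly feasible points satisfying both inequalities, choose $\bar y$ with the largest number of nonzero derivatives $\partial_eg_i(\bar y)$. Then each $\partial_eg_i$ has constant sign near $\bar y$. Let $I_+$ collect the indices with positive sign, and put $H:=\sum_{i\in I_+}g_i$. Since $j\in I_+$, we have $\partial_eH(\bar y)>0$ and $\partial_e^2H(\bar y)>0$.

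Apply Lemma 2.3 to

$$H+K\|w\|^2+\tfrac13\alpha^3+\alpha\|w\|^2$$

with $K$ large. This gives a convex $C^3$ function $\phi$ such that

$$\nabla\phi(\bar y)=\nabla H(\bar y)\qquad\text{and}\qquad\partial_e\phi(y)=\partial_eH(y)+\|y-\bar y\|^2\ \text{ near }\bar y.$$

Put $f(x,y):=x\phi(y)$. Choose $\delta,\mu>0$ so that on $B:=B(\bar y,\delta)$ this identity holds, the signs of the $\partial_eg_i$ are constant, and all slacks are at least $\mu$.

Consider the set $T:=\{x\in[0,1]\mid P^t_{\rm LF}(x)\cap B\ne\emptyset\}$, which is compact by Proposition 3.1(a). It contains $x_t:=-\ell_t(\mu)$, because $\ell_t$ is decreasing and hence $(\bar y,-x_t\mathbf 1_{I_+})\in\mathcal D^t_{\rm LF}(x_t)$. So $\tau:=\max T$ satisfies

$$\tau\ge\frac{t\mu}{\mu+t}\ge t-\frac{t^2}\mu.\tag{C.6}$$

Take $(y,u)\in\mathcal D^t_{\rm LF}(\tau)$ with $y\in B$. By (3.1), $-t\le u_i\le t^2/\mu$ for all $i$. Therefore

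$$\tau\big(\partial_eH(y)+\|y-\bar y\|^2\big)=-\sum_iu_i\partial_eg_i(y)\le t\,\partial_eH(y)+O(t^2).$$

On $B$, the function $\partial_eH$ is bounded and bounded away from zero. Together with (C.6), this gives $\tau=t+O(t^2)$ and $\|y-\bar y\|^2=O(t)$. For small $t$, we thus have $\tau<1$ and $y\in B(\bar y,\delta/2)$.

For a positive slack, the admissible multipliers form an interval containing $0$. Hence $(y,xu/\tau)\in\mathcal D^t_{\rm LF}(x)$ for every $x\in[0,\tau]$. This is the first half of (C.1), and the second half holds by the definition of $\tau$. ∎
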